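# Understanding Step-Size Limits in Continual Learning with Linear Regression: Stable Tasks and Unbounded Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Ji, Wang and Xu (2024) bound the forgetting of Stochastic Gradient Descent (SGD) in continual linear regression for step sizes $\eta\le 1/R^2$. A single task can tolerate much larger steps, so one might hope to extend such bounds to every step size that is stable on each task. We show that this is impossible and find the exact limit for every data distribution. Beyond the limit, SGD on $M$ rotated copies of one task can diverge, although it is stable on each copy and on every mixture of them. The worst-case forgetting is $M^{\gamma+o(1)}$, where $1/\gamma$ is the largest Schatten index in which training on the task contracts second moments. The lower bound holds with probability close to one. Dimension of order $\log M$ is both sufficient and necessary for it. For every non-isotropic Gaussian task and every number of samples per task, $\gamma$ approaches $1/2$ within the range of stable step sizes.

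## 1 Introduction

In continual learning, a model is trained on one task after another and is then evaluated on all of them. Linear regression is the standard setting for quantifying the resulting forgetting (Evron et al., 2022; Lin et al., 2023). Ding et al. (2024) studied this setting with label noise and constant step-size SGD. Their variance analysis rests on a uniform bound for the covariance of the iterates. That bound requires $\eta<1/R^2$, where $\mathbb E[\|x\|^2xx^\top]\preceq R^2\,\mathbb E[xx^\top]$ on every task.

For one task this condition is known to be conservative. The true mean-square stability threshold $\eta_s$ is usually larger than $2/R^2$ (Défossez & Bach, 2015). There is also reason to expect that $\eta_s$ remains the threshold across tasks. Below $\eta_s$, each task acts on second moments as a contraction in the same Frobenius norm, so switching cannot amplify the initial error.

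This expectation is false, because switching can concentrate the label noise. Our contributions are as follows.

First, we prove matching upper and lower bounds on the growth exponent of forgetting. They hold for every finite-dimensional task with finite fourth moments, every stable step size, and every number $N$ of samples per task. It follows that the step-size range of Ding et al., taken with the best $R$, can be doubled and cannot be extended further.

Second, we determine the role of the dimension $d$. When the exponent is positive, the worst-case forgetting over arbitrarily long sequences is $e^{\Theta(d)}$. Polynomial growth in $M$ therefore occurs with far fewer parameters than samples. For Gaussian tasks, the bound in expectation also holds with diagonal covariances that differ only by a permutation.

Finally, we measure the gap between the two thresholds. Under the fourth moment condition with constant $\alpha$, their ratio is at most $(1+\sqrt\alpha)/2$, which is sharp for $\alpha\ge9$. No fixed fraction of $\eta_s$ is safe for all tasks.

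### 1.1 Related Work

**Covariate Shift.** Wu et al. (2022) analyze SGD with one change of covariate distribution. Banman et al. (2022) show that periodic covariate shift can make SGD with momentum diverge, through resonance of the mean iterate. Theirs is the closest phenomenon that we know of. Here there is no momentum and the mean iterate stays bounded.

**SGD Analysis.** The $R^2$ condition is standard for least squares (Bach & Moulines, 2013; Zou et al., 2021). With the constant $2$, it is the sufficient stability condition of Wu, Ma & E (2018). The exact single-task threshold is classical for Gaussian data (Horowitz & Senne, 1981; Feuer & Weinstein, 1985). For general data it is developed by Défossez & Bach (2015), Ma & Ying (2021) and Mulayoff & Michaeli (2024). These works concern a fixed distribution.

**Theoretical Studies in Continual Learning.** Evron et al. (2022) construct noiseless task sequences whose forgetting does not vanish. Goldfarb & Hand (2023) study tasks that are random rotations of one another. Rates for random orderings appear in Evron et al. (2025), Attia et al. (2025) and Schliserman & Koren (2026). We use the model of Ding et al. (2024), with an arbitrary fixed ordering.

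**Notations.** For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|A\|_p$ is the Schatten $p$-norm. Thus $\|A\|_2$ is the Frobenius norm and $\|A\|_\infty$ is the spectral norm. We write $P_V$ for the orthogonal projection onto a subspace $V$. Eigenvalues are listed in nonincreasing order.

## 2 Preliminaries

**Definition 2.1 (Task and copies).** A *task* is the law $\mathcal D$ of a vector $x\in\mathbb R^k$ with $\mathbb E\|x\|^4<\infty$ and $H:=\mathbb E[xx^\top]\succ0$. A *copy* of $\mathcal D$ in $\mathbb R^d$ is the law of $Qx$, where $Q\in\mathbb R^{d\times k}$ has orthonormal columns. It is a *coordinate copy* if these columns are standard basis vectors. The task is *sign-symmetric* if changing the signs of any coordinates preserves its law.

Copies model rotated features, and coordinate copies model permuted features.

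**Assumption 2.2 (Well-specified noise).** On every task, $y=x^\top w^*+z$, where $z\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$.

**Assumption 2.3 (Fourth moment condition).** For every $A\succeq0$, we have $\mathbb E[xx^\top Axx^\top]\preceq\alpha\operatorname{tr}(HA)H$.

Every task satisfies Assumption 2.3 with some finite $\alpha$. Its value plays no role in our two main theorems.

**Continual Learning via SGD.** A sequence of $M$ copies, with covariances $H_m=Q_mHQ_m^\top$, is fixed before any data are drawn. Starting from $w_0$, the learner takes $N$ steps on each copy, using a fresh sample at every step:
$$w_t=w_{t-1}-\eta\,(x_t^\top w_{t-1}-y_t)\,x_t .$$
Following Ding et al., forgetting is the final excess risk averaged over the tasks:
$$G(M)=\tfrac12(w_{MN}-w^*)^\top\bar H(w_{MN}-w^*),\qquad \bar H=\frac1M\sum_{m=1}^MH_m .$$

**Definition 2.4 (Thresholds).** The *single-task threshold* and the *continual threshold* are
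$$\eta_s=\max\{\eta:\ \eta\,\mathbb E(x^\top Ax)^2\le2\operatorname{tr}(HA^2)\ \text{ for all symmetric }A\},$$
$$\eta_c=\max\{\eta:\ \eta\,\mathbb E[\|x\|^2xx^\top]\preceq2H\}.$$

**Remark 1.** We have $\eta_c=2/R^2$ for the smallest admissible $R$, and
$$\frac{2}{\alpha\operatorname{tr}H}\le\eta_c\le\eta_s\le\frac2{\operatorname{tr}H}.$$
The outer inequalities follow by taking $A=I$. The middle one follows from $(x^\top Ax)^2\le\|x\|^2\,x^\top A^2x$.

## 3 Main Results

Without label noise, one SGD step and one whole task act on the second moment of $w-w^*$ by
$$\Phi(A)=\mathbb E[(I-\eta xx^\top)A(I-\eta xx^\top)],\qquad\Psi=\Phi^N .$$
For $\theta\in[0,1/2]$, define
$$\Lambda(\theta)=\max_{A\succeq0,\ A\ne0}\frac{\|\Psi(A)\|_{1/\theta}}{\|A\|_{1/\theta}} .$$
For $0<\eta<\eta_s$, the *forgetting exponent* is
$$\gamma=\inf\{\theta\in[0,1/2]:\Lambda(\theta)<1\}.$$
It depends only on $\mathcal D$, $\eta$ and $N$. By Lemma A.2, $\gamma<1/2$, and $\gamma>0$ exactly when $\Psi(I)\not\preceq I$. In particular, for $N=1$ we have $\gamma>0$ exactly when $\eta>\eta_c$.

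We begin with the upper bound.

**Theorem 3.1 (Upper Bound).** *Let $0<\eta<\eta_s$ and $\gamma<\theta\le1/2$. There is a constant $C=C(\mathcal D,\eta,N,\theta)$ such that every sequence of $M$ copies in $\mathbb R^d$ satisfies*
$$\mathbb E\,G(M)\le C\|w_0-w^*\|^2+C\sigma^2\min\{M^\theta,e^{Cd}\}.$$
*If $\eta<\eta_c$, then also*
$$\mathbb E\,G(M)\le\tfrac12\|H\|_2\|w_0-w^*\|^2+\frac{\eta\sigma^2\operatorname{tr}H}{4(1-\eta/\eta_c)} .\tag{1}$$

Inequality (1) is the standard argument used in Lemma B.2 of Ding et al., with the constant $2$ retained. The first bound covers the remaining stable step sizes. The next theorem shows that both of its growth rates are attained.

**Theorem 3.2 (Lower Bound).** *Let $0<\eta<\eta_s$, $0<\theta<\gamma$ and $0<\delta<1$. There is a constant $c=c(\mathcal D,\eta,N,\theta,\delta)>0$ with the following property. For all $M,d\ge1/c$, there is a sequence of $M$ copies in $\mathbb R^d$ such that, for every $w_0$ and $w^*$,*
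$$\mathbb P\big(G(M)\ge c\,\sigma^2\min\{M^\theta,e^{cd}\}\big)\ge1-\delta .$$
*If $\mathcal D$ is sign-symmetric, there is also a sequence of coordinate copies with $\mathbb E\,G(M)\ge c\,\sigma^2\min\{M^\theta,e^{cd}\}$.*

The lower bound applies even when training starts at $w^*$. Although $\gamma$ is defined through second moments, it describes typical runs on the worst sequences.

**Corollary 3.3.** *Fix any task, $\sigma$, and $\|w_0-w^*\|$.*

1. *The supremum of $\mathbb E\,G(M)$ over all $M,N,d$ and all sequences of copies is finite for $\eta<\eta_c$ and infinite for $\eta>\eta_c$.*
2. *Fix $N$ and $\eta<\eta_s$. If $M\to\infty$ and $d/\log M\to\infty$, the worst-case value of $\mathbb E\,G(M)$ is $M^{\gamma+o(1)}$.*

The mechanism is as follows. Sampling noise moves error from some directions to others. When $\Psi(I)\not\preceq I$, equal errors in many directions can produce a larger error in a few directions. We combine finitely many copies into an *amplifier*, which turns $rn$ directions with squared error $1$ into $n$ directions with squared error at least $r^\theta$. A recursion of depth $\ell$ uses $O(r^\ell)$ tasks and reaches squared error of order $r^{\theta\ell}$. Spent directions can be reused, so the dimension grows only linearly in $\ell$.

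## 4 Discussion

We evaluate the exponent in simple cases, compare the results with earlier work, and isolate the effect of ordering. The propositions are proved in Appendix D.

### 4.1 Technical Understanding Under Simplified Cases

**Proposition 4.1 (Gaussian tasks).** *Let $\mathcal D=\mathcal N(0,H)$ with $H=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Then $\eta_c=2/(\operatorname{tr}H+2\lambda_1)$, and $\eta_s$ is the root in $(0,1/\lambda_1)$ of the classical equation*
$$\sum_i\frac{\eta\lambda_i}{1-\eta\lambda_i}=2 .$$

1. *If $\lambda_1>\lambda_k$, then for every $N$ we have $\gamma\to1/2$ as $\eta\uparrow\eta_s$.*
2. *Let $H=\operatorname{diag}(1,\tfrac3nI_n)$ and $\tfrac13<\eta<1-\tfrac1{\sqrt3}$. For every $N$ and all sufficiently large $n$, we have $\eta<\eta_s$ and $\gamma>0$.*

Part 1 covers Gaussian tasks with the spectra $i^{-1}$, $i^{-2}$ and $i^{-3}$ simulated by Ding et al. Part 2 gives one fixed interval of step sizes that is unsafe for every $N$.

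For a concrete case, take $H=\operatorname{diag}(1,0.1\,I_{30})$, $\eta=0.4$ and $N=1$. The sum above equals $23/12<2$, so the task is stable. The map $\Phi$ sends $\operatorname{diag}(1.35,I_{30})$ to $\operatorname{diag}(1.398,\,0.9928\,I_{30})$, and
$$1.398^6-1.35^6>1.41>30\,(1-0.9928^6).$$
Hence $\gamma>1/6$. Permuted copies of this task have expected forgetting $\Omega(M^{1/6})$ in dimension $O(\log M)$.

Outside the Gaussian family, the gap can be arbitrarily large.

**Proposition 4.2 (Size of the gap).**

1. *Under Assumption 2.3, $\eta_s/\eta_c\le(1+\sqrt\alpha)/2$. For every $\alpha\ge9$, this is the supremum over tasks that satisfy the assumption.*
2. *For every $N$, $\rho\in(0,1)$ and $\theta\in(0,1/2)$, there are a bounded sign-symmetric task and a step size $\eta\le\rho\,\eta_s$ with $\gamma>\theta$.*

### 4.2 Comparison with Existing Work

The theorems of Ding et al. assume $\eta\le1/(\alpha\operatorname{tr}H)$. Their variance bound uses only the relaxed Assumption B.1 of their paper, which allows $\eta<\eta_c/2$. Our lower bound concerns larger steps, so it limits extensions of their results without contradicting them.

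In single-task theory, the condition $\eta<\eta_c$ is only sufficient, and Défossez & Bach (2015) and Mulayoff & Michaeli (2024) replace it by $\eta<\eta_s$. Corollary 3.3 shows that this improvement does not extend to arbitrary sequences of copies, for any distribution.

The forgetting constructed by Evron et al. (2022) is bounded by the initial error, and it disappears when the task projections commute. Ours is unbounded, comes from the variance term, and persists in expectation for commuting covariances.

Several proof ideas come from elsewhere. The amplifier uses the standard tensor-power trick. Its recursive use with a shared workspace resembles algorithmic cooling (Boykin et al., 2002). Lemma B.1 is related to the fact that a completely positive map has equal $p\to p$ norm and completely bounded $p\to p$ norm (see Devetak et al., 2006). We derive it directly from Lieb's concavity theorem.

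### 4.3 The Impact of Task Ordering and Parameters on Forgetting

The divergence disappears when the same tasks are sampled jointly.

**Proposition 4.3 (Joint training).** *Let $\eta<\eta_s$. Run SGD on i.i.d. samples from any mixture of copies, with covariance $\bar H$. For every $d$ and every number of steps, the expected excess risk on the mixture is at most*
$$\tfrac12\|H\|_2\|w_0-w^*\|^2+\frac{\eta\sigma^2}{2(\eta_s-\eta)} .$$

A step size can therefore be stable on each task and on the pooled data, and still fail in sequential training. A rule that orders tasks by their eigenvalues cannot detect the bad sequences, because all copies have the same spectrum.

Low dimension offers limited protection. By Theorem 3.1, polynomial forgetting requires $d=\Omega(\log M)$. By Theorem 3.2, $d=O(\log M)$ already suffices for every exponent below $\gamma$.

The upper bound is proved one task at a time. It thus extends to copies of finitely many different stable tasks, and the worst-case exponent is the largest of their exponents.

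## 5 Conclusion

For every task distribution, $\eta_c$ is the exact step-size limit for bounded forgetting over its copies. Below the single-task threshold, the growth exponent is given by a Schatten-norm formula involving that task alone. Our sequences are worst-case, and the constants may be large and depend on $N$. We have not determined the factor $M^{o(1)}$, or whether forgetting stays bounded at $\eta=\eta_c<\eta_s$.

## A Support Lemmas

We use two classical results.

**Lieb's theorem (1973).** For every matrix $K$ and $\theta\in(0,1)$, the function $(A,B)\mapsto\operatorname{tr}(B^{1-\theta}KA^\theta K^\top)$ is jointly concave on positive semidefinite matrices.

**Anderson's inequality (1955).** If $\xi$ is a centered Gaussian vector and $S$ is a symmetric convex Borel set, then $\mathbb P(\xi+b\in S)\le\mathbb P(\xi\in S)$ for every vector $b$.

Training on a fixed sequence maps the error $v=w-w^*$ to
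$$Kv+\xi .\tag{2}$$
Here $K$ is the ordered product of the matrices $I-\eta x_tx_t^\top$. Given the covariates, $\xi$ is a centered Gaussian vector proportional to $\sigma$. The component of $v$ orthogonal to the ranges of all the copies is unchanged.

Let $K_m$ be the product for task $m$ alone, and put $\Psi_m(X)=\mathbb E[K_mXK_m^\top]$. The second moment $X_m$ of the error after task $m$ satisfies
$$X_m=\Psi_m(X_{m-1})+\Sigma_m,\qquad\Sigma_m=Q_m\Sigma Q_m^\top,\qquad\Sigma=\eta^2\sigma^2\sum_{t=0}^{N-1}\Phi^t(H).\tag{3}$$
We have $\mathbb E\,G(M)=\frac12\langle\bar H,X_M\rangle$. In an orthonormal basis that begins with the columns of $Q_m$, the matrix $K_m$ is block diagonal with second block $I$, and
$$\Psi_m\begin{pmatrix}A&B\\B^\top&D\end{pmatrix}=\begin{pmatrix}\Psi(A)&(I-\eta H)^NB\\B^\top(I-\eta H)^N&D\end{pmatrix}.\tag{4}$$

**Lemma A.1 (Défossez & Bach, 2015, Lemma 1).** *If $0<\eta<\eta_s$, then $\|I-\eta H\|_\infty<1$, and $\Phi$ is a strict Frobenius contraction on symmetric matrices.*

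*Proof.* The first claim follows from $\eta<2/\operatorname{tr}H$. The map $\Phi$ is self-adjoint, and
$$\langle A,\Phi A\rangle=\|A\|_2^2-2\eta\operatorname{tr}(HA^2)+\eta^2\mathbb E(x^\top Ax)^2<\|A\|_2^2\qquad(A\ne0).$$
It also preserves positive semidefiniteness. Splitting $A$ into its positive and negative parts gives $|\langle A,\Phi A\rangle|\le\langle|A|,\Phi|A|\rangle<\|A\|_2^2$. ∎

**Lemma A.2.** *For $\theta\in(0,1/2]$ and every $\eta$,*
$$\Lambda(\theta)=\max\{\langle B^{1-\theta},\Psi(A^\theta)\rangle:\ A,B\succeq0,\ \operatorname{tr}A=\operatorname{tr}B=1\}.\tag{5}$$
*If $\eta<\eta_s$, then $\gamma<1/2$, $\Lambda>1$ on $[0,\gamma)$, and $\Lambda<1$ on $(\gamma,1/2]$. Moreover, $\gamma>0$ if and only if $\Psi(I)\not\preceq I$.*

*Proof.* Formula (5) is Schatten duality. Write $A=\sum_ia_ie_ie_i^\top$ and $B=\sum_jb_jf_jf_j^\top$ in orthonormal eigenbases. The objective equals
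$$\sum_{i,j}T_{ji}\,b_j^{1-\theta}a_i^\theta,\qquad T_{ji}=f_j^\top\Psi(e_ie_i^\top)f_j\ge0 .\tag{6}$$
This is log-convex in $\theta$, and hence so is its maximum $\Lambda$. The function $\Lambda$ is continuous on $[0,1/2]$ because $k$ is finite. Lemma A.1 gives $\Lambda(1/2)<1$, and positivity gives $\Lambda(0)=\|\Psi(I)\|_\infty$. The claims now follow from convexity. ∎

## B Upper Bound

### B.1 Dependence on the Number of Tasks

**Lemma B.1.** *Let $\gamma<\theta\le1/2$, $p=1/\theta$ and $\Lambda=\Lambda(\theta)$. Then*
$$\|X_m\|_p^p\le\|X_{m-1}\|_p^p+\frac{\|\Sigma\|_p^p}{(1-\Lambda)^{p-1}} .$$

*Proof.* Define
$$F(A,B)=\mathbb E\operatorname{tr}(B^{1-\theta}K_mA^\theta K_m^\top)+\operatorname{tr}(B^{1-\theta}\Sigma_m).$$
Both terms are jointly concave by Lieb's theorem. Let $J=2Q_mQ_m^\top-I$. This reflection commutes with $K_m$ and $\Sigma_m$, so $F(JAJ,JBJ)=F(A,B)$. Averaging the two pairs deletes the off-diagonal blocks of $A$ and $B$, and by concavity it does not decrease $F$.

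Let $a_1,a_2$ and $b_1,b_2$ be the traces of the diagonal blocks of $A$ and $B$. By (4), (5) and Hölder's inequality,
$$F(A,B)\le\Lambda a_1^\theta b_1^{1-\theta}+\|\Sigma\|_p\,b_1^{1-\theta}+a_2^\theta b_2^{1-\theta}.$$
Put $u=\Lambda^{1/(1-\theta)}\le\Lambda$ and $s=\|\Sigma\|_p^p/(1-u)^{p-1}$. The right side equals
$$a_1^\theta(ub_1)^{1-\theta}+s^\theta\big((1-u)b_1\big)^{1-\theta}+a_2^\theta b_2^{1-\theta},$$
which is at most $(\operatorname{tr}A+s)^\theta(\operatorname{tr}B)^{1-\theta}$ by Hölder's inequality.

Now take $A=X_{m-1}^p$ and $B=X_m^p$. By (3), $F(A,B)=\operatorname{tr}B$. Therefore $\operatorname{tr}B\le\operatorname{tr}A+s$. ∎

Summing over $m$ and using $\langle\bar H,X_M\rangle\le\operatorname{tr}H\cdot\|X_M\|_p$ gives
$$\mathbb E\,G(M)\le\frac{\operatorname{tr}H}2\Big(\|w_0-w^*\|^2+\frac{\|\Sigma\|_p}{(1-\Lambda)^{1-\theta}}M^\theta\Big).\tag{7}$$

### B.2 Dependence on the Dimension

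**Lemma B.2.** *There is $\varepsilon=\varepsilon(\mathcal D,\eta,N)\in(0,1)$ such that $\|X_m\|_\infty\le\|w_0-w^*\|^2+\varepsilon^{-2d}\|\Sigma\|_\infty$ for all $m$.*

*Proof.* We first record two estimates for one task. Put $\Pi=Q_mQ_m^\top$. For a symmetric matrix $Y$, let $Y_2=(I-\Pi)Y(I-\Pi)$ and $Y_1=Y-Y_2$. By (4) and Lemma A.1, $\Psi_m$ preserves this orthogonal splitting. It fixes the second part and contracts the first by a factor $\mu=\mu(\mathcal D,\eta,N)<1$. Hence, for symmetric $U,Y$ and $\kappa=(1-\mu)/3$,
$$\begin{aligned}\|U\|_2^2+\|Y\|_2^2-2\langle Y,\Psi_mU\rangle&\ge(1-\mu)\big(\|U_1\|_2^2+\|Y_1\|_2^2\big)+\|U_2-Y_2\|_2^2\\&\ge\kappa\big(\|U-Y\|_2^2+\|\Pi Y\|_2^2\big).\end{aligned}\tag{8}$$
Next, the range of $K_m-I$ lies in that of $\Pi$. So every orthogonal projection $Z$ satisfies
$$\Psi_m(Z)\preceq2Z+2\,\mathbb E[(K_m-I)(K_m-I)^\top]\preceq b\,(Z+\Pi),\tag{9}$$
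where $b=2\max\{1,\mathbb E\|K_m-I\|_\infty^2\}$ does not depend on $m$ or $d$.

Set
$$\varepsilon=\frac{\kappa}{4(b+1)},\qquad t_1=\|w_0-w^*\|^2+\varepsilon^{-2d}\|\Sigma\|_\infty,\qquad t_i=\varepsilon^{2(i-1)}t_1 .$$
We prove by induction on $m$ that
$$\sum_{i\le j}\lambda_i(X_m)^2\le\sum_{i\le j}t_i^2\qquad(1\le j\le d).\tag{10}$$
The case $j=1$ is the lemma. The matrix $X_0$ has rank at most one and satisfies (10).

Suppose that $X_{m-1}$ satisfies (10) and $X_m$ does not. Let $j$ be the first violated index, so that $\lambda_j(X_m)>t_j$. Put $\tau=\varepsilon t_j$, and note that $\tau\ge\|\Sigma\|_\infty$. Define three matrices:

- $Y$ is the spectral truncation of $X_m$ to its top $j$ eigenvalues;
- $U$ is the spectral truncation of $X_{m-1}$ to its eigenvalues above $\tau$;
- $Z$ is the projection onto $\ker U$.

Since $X_{m-1}\preceq U+\tau Z$, equations (3) and (9) give
$$X_m\preceq\Psi_m(U)+\tau(b+1)(Z+\Pi).$$
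Take the inner product with $Y$. Using $Y\preceq Y^2/t_j$ and $\|ZY\|_2=\|Z(Y-U)\|_2\le\|Y-U\|_2$, we obtain
$$\|Y\|_2^2\le\langle Y,\Psi_mU\rangle+\frac\kappa4\big(\|U-Y\|_2^2+\|\Pi Y\|_2^2\big).$$
Together with (8), this yields
$$\|Y\|_2^2\le\|U\|_2^2-\frac\kappa2\|U-Y\|_2^2 .\tag{11}$$

If $\operatorname{rank}U\le j$, the induction hypothesis gives $\|U\|_2^2\le\sum_{i\le j}t_i^2$. If $\operatorname{rank}U>j$, the range of $U$ contains a unit vector in $\ker Y$, so $\|U-Y\|_2\ge\tau$. In that case the induction hypothesis gives
$$\|U\|_2^2\le\sum_{i\le d}t_i^2\le\sum_{i\le j}t_i^2+2\varepsilon^2\tau^2\le\sum_{i\le j}t_i^2+\frac\kappa2\tau^2 .$$
In both cases (11) gives $\|Y\|_2^2\le\sum_{i\le j}t_i^2$, which contradicts the choice of $j$. ∎

**Proof of Theorem 3.1.** The first bound follows from (7) and Lemma B.2, because $\Sigma$ is proportional to $\sigma^2$.

For (1), split $X_M$ into the part due to $X_0$ and the part due to noise. By (4) and Lemma A.1, the first part has Frobenius norm at most $\|w_0-w^*\|^2$. Also $\|\bar H\|_2\le\|H\|_2$. One noiseless step on task $m$ sends $I$ to at most $I-2\eta(1-\eta/\eta_c)H_m$, and the label noise adds $\eta^2\sigma^2H_m$. By induction, the second part is at most $\frac{\eta\sigma^2}{2(1-\eta/\eta_c)}I$. ∎

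## C Lower Bound

Throughout Sections C.1 to C.3, $0<\theta<\gamma$, so $\Lambda:=\Lambda(\theta)>1$. By scaling, we take $\sigma=1$.

### C.1 The Amplifier

**Lemma C.1.** *There are integers $n\ge1$ and $r\ge2$, a sequence of $M_*$ copies in some $\mathbb R^{d_*}$, and subspaces $U,V$ of dimensions $rn$ and $n$, such that the product $K$ in (2) satisfies*
$$g:=\frac1n\,\mathbb E\|P_VKP_U\|_2^2\ge4r^\theta .$$

*Proof.* Take a maximizer in (5), with bases $(e_i)$, $(f_j)$ and matrix $T$ as in (6). By Lemma A.1, $T$ has spectral norm at most one. The vectors $\phi=(a_i^\theta)$ and $\psi=(b_j^{1-\theta})$ have unit norm in $\ell_{1/\theta}$ and $\ell_{1/(1-\theta)}$ respectively. They satisfy $\psi^\top T\phi=\Lambda$.

*Realizing a tensor power.* Work in $(\mathbb R^k)^{\otimes L}$. In round $s=1,\dots,L$, train once on each of the $k^{L-1}$ copies
$$x\mapsto f_{j_1}\otimes\dots\otimes f_{j_{s-1}}\otimes x\otimes e_{i_{s+1}}\otimes\dots\otimes e_{i_L}.$$
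The ranges of the copies in one round are mutually orthogonal and span the space.

Let $\mathcal B_s$ be the product basis that uses $f$ in the first $s$ positions and $e$ in the others. Written from $\mathcal B_{s-1}$ to $\mathcal B_s$, the matrix of round $s$ changes only the $s$-th index. So exactly one path of indices leads from $e_{\mathbf i}\in\mathcal B_0$ to $f_{\mathbf j}\in\mathcal B_L$. Different rounds use independent samples, and therefore
$$\mathbb E\langle f_{\mathbf j},Ke_{\mathbf i}\rangle^2=\prod_{s=1}^LT_{j_si_s}=(T^{\otimes L})_{\mathbf{ji}} .\tag{12}$$

*Passing to subspaces.* Let $\phi^*_1\ge\phi^*_2\ge\dots$ be the entries of $\phi^{\otimes L}$, followed by a zero. Then $\phi^*_t\le t^{-\theta}$. We can write $\phi^{\otimes L}=\sum_tc_t\mathbf 1_{\mathcal I_t}$, with $|\mathcal I_t|=t$ and $c_t=\phi_t^*-\phi^*_{t+1}\ge0$. Summation by parts gives
$$\sum_tc_tt^\theta=\sum_t\phi_t^*\big(t^\theta-(t-1)^\theta\big)\le\sum_{t\le k^L}\frac1t\le1+L\log k .$$
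The same holds for $\psi^{\otimes L}$, with $1-\theta$ in place of $\theta$. Expanding $(\psi^{\otimes L})^\top T^{\otimes L}\phi^{\otimes L}=\Lambda^L$, we find nonempty index sets $\mathcal I,\mathcal J$ with
$$\mathbf 1_{\mathcal J}^\top T^{\otimes L}\mathbf 1_{\mathcal I}\ge\frac{\Lambda^L}{(1+L\log k)^2}\,|\mathcal I|^\theta|\mathcal J|^{1-\theta}.$$
Choose $L$ so that the fraction is at least $8$. The left side is at most $\sqrt{|\mathcal I||\mathcal J|}$ and $\theta<1/2$, so $|\mathcal I|>|\mathcal J|$.

Put $n=|\mathcal J|$ and $r=\lceil|\mathcal I|/n\rceil$. Then $2\le r\le2|\mathcal I|/n$. Let $V=\operatorname{span}\{f_{\mathbf j}:\mathbf j\in\mathcal J\}$. Let $U$ be spanned by $\{e_{\mathbf i}:\mathbf i\in\mathcal I\}$ together with $rn-|\mathcal I|$ new coordinates. By (12), $g\ge8(|\mathcal I|/n)^\theta\ge4r^\theta$. ∎

To obtain a bound in probability, run $W$ amplifiers on mutually orthogonal spaces. Call this the *wide amplifier*. Put $D=Wn$. Its input space $U_W$ has dimension $rD$, and its output space $V_W$ has dimension $D$. Let $\mathbf A:U_W\to V_W$ be the restriction of $P_{V_W}K$.

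**Lemma C.2.** *For all sufficiently large $W$, the following holds. Let $b\in V_W$ be any random vector, and let $u$ be uniform on the unit sphere of $U_W$ and independent of $(\mathbf A,b)$. Then*
$$\mathbb P\Big(\|\mathbf Au+b\|^2<\frac g{2r}\Big)\le\frac\delta2 .$$

*Proof.* The matrix $\mathbf A$ is block diagonal. Its blocks $A_1,\dots,A_W$ are i.i.d., with $\mathbb E\|A_i\|_2^2=gn$. Represent $u$ as a normalized standard Gaussian vector $(\omega_1,\dots,\omega_W)$. By the law of large numbers,
$$\|\mathbf Au\|^2=\frac{\sum_i\|A_i\omega_i\|^2}{\sum_i\|\omega_i\|^2}\longrightarrow\frac gr\quad\text{in probability.}$$
Let $\hat b=b/\|b\|$, with $\hat b=0$ if $b=0$. Projecting orthogonally to $b$ gives
$$\|\mathbf Au+b\|^2\ge\|\mathbf Au\|^2-\langle\mathbf Au,\hat b\rangle^2 .$$
For every $t>0$, independence gives
$$\mathbb E\langle\mathbf Au,\hat b\rangle^2\le\frac{\mathbb E\max_i\|A_i\|_2^2}{rnW}\le\frac{t}{rnW}+\frac{\mathbb E(\|A_1\|_2^2-t)_+}{rn}.$$
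With $t=\sqrt W$, this tends to zero uniformly in $b$. ∎

### C.2 The Recursion

Decrease $\delta$ so that $\delta\le r^{-2}$. Say that a sequence *loads* a subspace $V$ to level $\mathcal E$ if the noise term in (2) satisfies
$$\mathbb P(\|P_V\xi\|^2<\mathcal E)\le\delta .$$
Anderson's inequality, applied conditionally on the covariates, then gives
$$\mathbb P\big(\|P_V(Kv+\xi)\|^2<\mathcal E\big)\le\delta\quad\text{for every initial error }v.\tag{13}$$
This allows us to reuse directions, whatever error they contain.

**Lemma C.3.** *There are constants $W$, $C_1$ and $\mathcal E_0>0$ with the following property. For each $j\ge0$, some sequence $\mathcal S_j$ of at most $C_1r^j$ copies, in dimension $d_j=Wd_*+j(r-1)D$, loads a $D$-dimensional subspace to level $\mathcal E_j=r^{\theta j}\mathcal E_0$.*

*Proof. Base case.* Choose $s>0$ with $\mathbb P(\|x\|\ge s)>0$. Inside a $D$-dimensional subspace, run $\lfloor D/k\rfloor$ copies with mutually orthogonal ranges. For large $W$, with probability at least $1-\delta/2$, the last covariate of some copy has norm at least $s$. Fix such a $W$ for which Lemma C.2 also holds.

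Condition on covariates in this event. The component of $\xi$ along that last covariate is Gaussian, with variance at least $\eta^2s^2$. Its absolute value is below $\eta s\delta/2$ with probability at most $\delta/2$. So we may take $\mathcal E_0=(\eta s\delta/2)^2$.

*Inductive step.* Split the space orthogonally as
$$\mathbb R^{d_{j+1}}=B_1\oplus\dots\oplus B_r\oplus F,\qquad\dim B_i=D,\qquad\dim F=d_j-D .$$
Start from zero error. For $i=1,\dots,r$, run an isometric image of $\mathcal S_j$ on $B_i\oplus F$ that loads $B_i$. This run does not change the error in the other spaces $B_{i'}$.

By (13), each run fails with conditional probability at most $\delta$ given the past. Thus two or more runs fail with probability at most $\binom r2\delta^2\le\delta/2$. Let $v$ be the error after the $r$ runs, and let $y$ be its projection onto $B=B_1\oplus\dots\oplus B_r$. With probability at least $1-\delta/2$,
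$$\|y\|^2\ge(r-1)\mathcal E_j .$$

Embed the wide amplifier so that $U_W=B$. This is possible because $d_{j+1}\ge Wd_*$. Let $O$ be an independent Haar-distributed orthogonal map of $B$, extended by the identity on $F$. Run the amplifier with every covariate multiplied by $O$.

If $(K,\xi)$ describes the unrotated amplifier, the final error is $O(KO^\top v+\xi)$. Its projection onto $OV_W$ has norm
$$\|\mathbf AO^\top y+b\|,\qquad b=P_{V_W}\big(K(v-y)+\xi\big).$$
Given $v$ with $y\ne0$, the vector $O^\top y/\|y\|$ is uniform on the unit sphere of $B$ and independent of $(\mathbf A,b)$. Apply Lemma C.2 with $b/\|y\|$. With total probability at least $1-\delta$, the squared norm is at least
$$\frac g{2r}(r-1)\mathcal E_j\ge\frac g4\,\mathcal E_j\ge\mathcal E_{j+1}.$$
By Fubini's theorem, some fixed $O$ achieves this probability. This choice defines a deterministic sequence $\mathcal S_{j+1}$ that loads $OV_W$.

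The lengths satisfy $M_{j+1}=rM_j+WM_*$. Hence $M_j\le(M_0+WM_*)r^j$. ∎

### C.3 Proof of Theorem 3.2

Let $M$ and $d$ be large. Take the largest $\ell\ge0$ with $C_1r^\ell\le M/2$ and $d_\ell\le d$. One of these conditions fails for $\ell+1$, so
$$\mathcal E_\ell\ge c'\min\{M^\theta,e^{c'd}\}$$
for a constant $c'>0$. Let $V$ be the subspace loaded by $\mathcal S_\ell$.

Place $\mathcal S_\ell$ at the end of the sequence. Fill the first $M-M_\ell\ge M/2$ positions by cycling through $D$ copies whose top eigenvectors form an orthonormal basis of $V$. For $M\ge2D$,
$$\bar H\succeq\frac{\lambda_1(H)}{4D}P_V .$$
Apply (13) conditionally on the error at the start of $\mathcal S_\ell$. With probability at least $1-\delta$, we get $G(M)\ge\lambda_1(H)\,\mathcal E_\ell/(8D)$. This proves the first claim.

**Coordinate copies.** Suppose that $\mathcal D$ is sign-symmetric, so that $H$ is diagonal. The objective in (5) is jointly concave. It is also invariant when $A$ and $B$ are conjugated by the same diagonal sign matrix. Averaging over signs gives a diagonal maximizer. Lemma C.1 then uses only coordinate copies, and $U,V$ are coordinate subspaces.

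For coordinate copies, conjugation by a diagonal sign matrix preserves the law of $K$. Hence $\mathbb E[K_{ji}K_{ji'}]=0$ for $i\ne i'$. With $(e_i)$ the standard basis, this gives
$$\mathbb E\|P_V(Kv+\xi)\|^2=\sum_iv_i^2\,\mathbb E\|P_VKe_i\|^2+\mathbb E\|P_V\xi\|^2\tag{14}$$
for every coordinate subspace $V$.

Repeat the recursion with coordinate subspaces and $W=k$. Now let loading mean $\mathbb E\|P_V\xi\|^2\ge\mathcal E$. By (14), this property persists from any initial error. One copy gives the base case, with $\mathcal E_0=\eta^2\operatorname{tr}H$.

In the inductive step, $\mathbb E\|y\|^2\ge r\mathcal E_j$. Let $O$ be a uniformly random permutation of the coordinates of $B$. By (14), the expected squared output is at least $(g/r)\,\mathbb E\|y\|^2\ge\mathcal E_{j+1}$. Fix a permutation that attains at least the average. The rest of the argument is unchanged. ∎

### C.4 Proof of Corollary 3.3

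For $\eta<\eta_c$, use (1). For $\eta_c<\eta<\eta_s$, use Theorem 3.2 with $N=1$.

For $\eta\ge\eta_s$, take $M=1$ and let $N\to\infty$. If the matrices $\Sigma$ in (3) stayed bounded, they would increase to some $S\succ0$ with $\Phi(S)=S-\eta^2\sigma^2H\prec S$. Positivity of $\Phi$ would then give $\Phi^t\to0$ on symmetric matrices. But the definition of $\eta_s$ gives a nonzero symmetric $A$ with $\langle A,\Phi A\rangle\ge\|A\|_2^2$. So the self-adjoint map $\Phi$ has an eigenvalue at least one, a contradiction.

Part 2 follows by letting $\theta\to\gamma$ in Theorems 3.1 and 3.2. When $\gamma=0$, repeating one copy gives the required lower bound $\mathbb E\,G(M)\ge\frac12\eta^2\sigma^2\operatorname{tr}(H^2)$. ∎

## D Proofs for the Discussion

### D.1 Proof of Proposition 4.1

The Gaussian fourth moment formula gives
$$\Phi(A)=A-\eta(HA+AH)+2\eta^2HAH+\eta^2\operatorname{tr}(HA)H .$$
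Taking $A=I$ gives $\eta_c$.

For $\eta<1/\lambda_1$ we have $\lambda_i+\lambda_j\ge2\eta\lambda_i\lambda_j$, so it suffices to test diagonal matrices in the definition of $\eta_s$. The condition becomes
$$\eta\Big(\sum_i\lambda_iA_{ii}\Big)^2\le2\sum_i\lambda_i(1-\eta\lambda_i)A_{ii}^2 .$$
By Cauchy–Schwarz, it holds for all $A$ exactly when $\sum_i\eta\lambda_i/(1-\eta\lambda_i)\le2$.

*Part 1.* On diagonal matrices, $\Phi$ acts by the symmetric matrix with entries
$$(1-2\eta\lambda_i+2\eta^2\lambda_i^2)\mathbf 1_{i=j}+\eta^2\lambda_i\lambda_j>0 .$$
Let $T$ be its $N$-th power. At $\eta=\eta_s$, the vector $\chi$ with $\chi_i=1/(1-\eta_s\lambda_i)$ satisfies $T\chi=\chi$. Insert $A=B=\operatorname{diag}(\chi_i^2)/\|\chi\|^2$ into (5), and symmetrize in $i$ and $j$. For $0<\theta<1/2$,
$$\Lambda(\theta)\ge\frac1{\|\chi\|^2}\sum_{i,j}T_{ij}\chi_i\chi_j\cosh\Big((1-2\theta)\log\frac{\chi_j}{\chi_i}\Big)>1 .$$
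The inequality is strict because $\chi_1\ne\chi_k$ and $T_{1k}>0$. By continuity, it persists for $\eta$ slightly below $\eta_s$, and then $\gamma>\theta$.

*Part 2.* As $n\to\infty$, the sum in the stability equation tends to $\eta/(1-\eta)+3\eta$. This is less than $2$ for $\eta<1-1/\sqrt3$.

Write $\Phi^t(I)=\operatorname{diag}(u_t,\tau_tI_n)$. For fixed $t$, we have $\tau_t\to1$ as $n\to\infty$. In this limit,
$$u_{t+1}-1=(1-2\eta+3\eta^2)(u_t-1)+2\eta(3\eta-1).$$
The coefficient is positive, and so is the last term when $\eta>1/3$. Thus $u_N>1$ for large $n$, and $\gamma>0$ by Lemma A.2. ∎

### D.2 Proof of Proposition 4.2

*The bound on the ratio.* Rescale so that $\operatorname{tr}H=1$, and let $s^2$ be the variance of $\|x\|^2$. Taking $A=I$ gives $\eta_s\le2/(1+s^2)$.

For $v\ne0$, the variable $Y=(v^\top x)^2/(v^\top Hv)$ has mean one and variance at most $\alpha-1$. So $\mathbb E[\|x\|^2Y]\le1+s\sqrt{\alpha-1}$, which bounds $2/\eta_c$. Therefore
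$$\frac{\eta_s}{\eta_c}\le\max_{s\ge0}\frac{1+s\sqrt{\alpha-1}}{1+s^2}=\frac{1+\sqrt\alpha}2 .$$

*An extremal family.* Let $\alpha\ge9$, $h>0$ and $n\ge4\sqrt\alpha$. Let
$$(Y,Z)=\begin{cases}(\alpha,\ \sqrt\alpha)&\text{with probability }1/\alpha,\\[2pt]\big(0,\ \frac{\sqrt\alpha}{1+\sqrt\alpha}\big)&\text{otherwise.}\end{cases}$$
Then
$$\mathbb EY=\mathbb EZ=1,\qquad\mathbb EY^2=\alpha,\qquad\mathbb E[YZ]=\sqrt\alpha,\qquad\zeta:=\mathbb EZ^2=\frac{2\sqrt\alpha}{1+\sqrt\alpha}\in[1,2).$$
With independent uniform signs $\epsilon_0,\dots,\epsilon_n$, put
$$x=\big(\epsilon_0\sqrt{hY},\ \epsilon_1\sqrt{Z/n},\ \dots,\ \epsilon_n\sqrt{Z/n}\big),\qquad H=\operatorname{diag}(h,\tfrac1nI_n).$$

For a vector $v$, write $a^2=hv_0^2$ and $b^2=\frac1n\sum_{i\ge1}v_i^2$. Then
$$\mathbb E(v^\top x)^4\le\alpha a^4+6\sqrt\alpha\,a^2b^2+3\zeta b^4\le\alpha\,(v^\top Hv)^2 .$$
Assumption 2.3 follows by diagonalizing $A$ and applying Cauchy–Schwarz.

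For symmetric $A$,
$$\mathbb E(x^\top Ax)^2=\mathbb E\Big(\sum_iA_{ii}x_i^2\Big)^2+2\sum_{i\ne j}A_{ij}^2\,\mathbb E[x_i^2x_j^2].$$
Let $\bar A=\frac1n\sum_{i\ge1}A_{ii}$. The first term is at most
$$\big(h\sqrt\alpha\,|A_{00}|+\sqrt\zeta\,|\bar A|\big)^2\le(h\alpha+\zeta)\sum_iH_{ii}A_{ii}^2 .$$
For $i\ne j$, the choice of $n$ gives $2\,\mathbb E[x_i^2x_j^2]\le\zeta(H_{ii}+H_{jj})/2$. Hence $\mathbb E(x^\top Ax)^2\le(h\alpha+\zeta)\operatorname{tr}(HA^2)$. Also $\mathbb E[\|x\|^2x_0^2]\ge h\sqrt\alpha$. These two bounds give
$$\eta_s\ge\frac2{h\alpha+\zeta},\qquad\eta_c\le\frac2{\sqrt\alpha}.\tag{15}$$
As $h\to0$, the resulting lower bound on $\eta_s/\eta_c$ tends to $(1+\sqrt\alpha)/2$. This proves Part 1.

*Part 2.* In the same family, take $\alpha\ge\max\{9,N\}$, $h=1/\alpha$, $n\ge\max\{4\sqrt\alpha,2N\}$ and $\eta=\rho/2$. By (15), $\eta\le\rho\,\eta_s$.

Start from $\operatorname{diag}(u_0,I_n)$ with $u_0=\eta\sqrt\alpha/8$. By symmetry, its images under $\Phi^t$ have the form $\operatorname{diag}(u_t,\tau_tI_n)$, and
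$$u_{t+1}\ge(1-2\eta h)u_t+\eta^2h\sqrt\alpha\,\tau_t,\qquad\tau_{t+1}\ge(1-2\eta/n)\tau_t .$$
For $t\le N$, this gives $\tau_t\ge1-2\eta t/n\ge1/2$. Since $2\eta hN\le1$, it follows that
$$u_N\ge u_0\big(2-(1-2\eta h)^N\big)\ge u_0(1+\eta hN).$$
With $p=1/\theta>2$, Bernoulli's inequality yields
$$(u_N^p+n\tau_N^p)-(u_0^p+n)\ge p\eta N\,(hu_0^p-2).$$
Now $hu_0^p=(\eta/8)^p\alpha^{p/2-1}$, which exceeds $2$ for large $\alpha$. Then $\Lambda(\theta)>1$, so $\gamma>\theta$. ∎

### D.3 Proof of Proposition 4.3

The inequality that defines $\eta_s$ holds for every copy, because $(Q^\top AQ)^2\preceq Q^\top A^2Q$. It is linear in the distribution, so it also holds for the mixture.

The second-moment map of the mixture is an average of Frobenius contractions. This bounds the contribution of the initial error by $\frac12\|H\|_2\|w_0-w^*\|^2$.

Apply Lemma A.1 on the range of $\bar H$. The noise part of the second moment increases to a matrix $S$ satisfying
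$$\bar HS+S\bar H-\eta\,\mathbb E[(x^\top Sx)xx^\top]=\eta\sigma^2\bar H .$$
Taking the inner product with $S$ and using Jensen's inequality, we obtain
$$\eta\sigma^2\langle\bar H,S\rangle\ge(\eta_s-\eta)\,\mathbb E(x^\top Sx)^2\ge(\eta_s-\eta)\langle\bar H,S\rangle^2 .$$
Thus the noise contributes at most $\frac12\langle\bar H,S\rangle\le\frac{\eta\sigma^2}{2(\eta_s-\eta)}$. ∎
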